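# How to factorize a Markov density that has zeros

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hammersley–Clifford theorem links the two standard definitions of an undirected graphical model: a strictly positive density satisfies the conditional independences of a graph exactly when it is a product of clique factors. Positivity cannot simply be dropped, yet truncated and shape-constrained models routinely violate it. We ask what can replace it for continuous variables. Connectedness of the support cannot, even when it is required of every axis-parallel slice. Convexity can: on every graph, a pairwise Markov density with convex support factorizes, with no regularity assumption. In particular, the theorem holds for all log-concave densities. It also holds for totally positive densities with connected support and, on triangle-free graphs, for every open support with connected slices. The proof replaces Möbius inversion by a triangular family of operators that evaluate the density only inside its support. As an application, we settle a conjecture of Kubjas et al. on the support of the log-concave maximum likelihood estimator in a graphical model. It is false as stated, but holds up to the boundary for every full-dimensional sample.

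**Keywords:** Graphical models, Hammersley–Clifford theorem, log-concavity, total positivity, density estimation

## 1 Introduction

Undirected graphical models are a basic tool for learning high-dimensional distributions. A graph on the variables can be read in two ways. It may list conditional independences, which scientists interpret and structure learning algorithms test. It may also assert that the density is a product of one factor per clique, which inference and estimation algorithms exploit. The theorem of Hammersley and Clifford (1971) says that the two readings agree for *strictly positive* densities.

Zeros break this agreement. Moussouris (1974) gave four binary variables on a cycle that satisfy every independence of the graph and do not factorize, and weaker conditions on the support have been sought ever since. For continuous data, zeros arise from truncation, from budget or order constraints, and from log-concave maximum likelihood estimation. The resulting supports are typically convex, but the classical proof does not cover them. It evaluates $\log p$ at points that mix the coordinates of $x$ with those of a fixed reference point. On a set such as $\{x\in(0,1)^d: |x_i-x_j|<0.1 \text{ for all edges } ij\}$, no reference point keeps these mixtures inside the support. This leads to our main question:

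*If a Markov density has convex support, must it factorize over the cliques of its graph?*

### 1.1 Our Contributions

In Section 3.1, we give two counterexamples that separate two obstacles. The values of a density may fail to factorize although its support does. The support may also fail to factorize although the density is constant on it.

In Section 3.2, we remove both obstacles. The first disappears whenever all axis-parallel slices of the support are connected (Theorem 8). The second disappears if, in addition, the support is convex or median-closed, or the graph has no triangles (Theorem 6). The answer to our question is therefore yes.

In Section 4, we turn to finite samples. We resolve Conjecture 2.11 of Kubjas et al. (2022) in Theorem 12. We also show that the estimation rate for our densities is governed by the largest clique (Theorem 13).

In summary, we provide:

- A Hammersley–Clifford theorem for convex supports, including all log-concave densities. To our knowledge, this was not known even for the four-cycle.
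- The same theorem for two families of non-convex supports, with examples showing its limits.
- A construction of clique potentials that never leaves the support (Section 5).

### 1.2 Related Work

**Factorization without positivity:** The classical proof (Besag, 1974; Lauritzen, 1996, Theorem 3.9) extends to supports with a safe reference point (see Kaiser and Cressie, 2000). On chordal graphs, the global Markov property suffices by itself (Lauritzen, 1996). For finite state spaces, Geiger et al. (2006) characterize factorization algebraically, and Chandgotia (2017) extends the theorem on bipartite graphs. Closest to our work, Kahle and Sullivant (2024) address a problem of Lauritzen by proving it for binary variables supported on a natural distributive lattice. Theorem 6(b) is a continuous counterpart of their result. Connectedness conditions are known to yield the intersection property of conditional independence (Peters, 2015; Fallat et al., 2017), which gives the global Markov property but not factorization.

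**From local to global additivity:** Segal (1992) and Chateauneuf and Wakker (1993) use connected slices to glue local representations of preferences by sums of univariate functions. Theorem 8 glues sums over overlapping cliques. For smooth functions on convex sets, such a decomposition can also be extracted from the theory of constant-coefficient differential systems (Palamodov, 1970). Our proof is elementary and needs neither smoothness nor convexity.

**Structured density estimation:** Kubjas et al. (2022) study log-concave graphical models and take factorization as part of their definition. Vandermeulen et al. (2024) obtain the rate $\tilde O(n^{-1/(r+2)})$, where $r$ is the clique number, for Lipschitz Markov densities bounded away from zero.

## 2 Preliminaries

### 2.1 Notation

For $x\in\mathbb R^d$ and $S\subseteq[d]$, write $x_S=(x_i:i\in S)$ and $x_{-i}=x_{[d]\setminus\{i\}}$. For $\Omega\subseteq\mathbb R^d$ and $y\in\mathbb R^S$, define the *projection* and the *slice*
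$$\Omega_S=\{x_S:x\in\Omega\},\qquad \Omega^y=\{z\in\mathbb R^{S^c}:(y,z)\in\Omega\}.$$
Taking $S=\emptyset$ shows that $\Omega$ is one of its own slices.

A *box* is a product of intervals, and $\operatorname{med}(x,y,z)$ is the coordinatewise median. A *staircase* is a polygonal path with axis-parallel segments. By chaining open boxes, any two points of a connected open set can be joined by a staircase inside it. If both lie in a dense product set, the vertices can be chosen in that set.

Throughout, $G$ is a graph on $[d]$ and $\mathcal C$ is the set of all its cliques, including the singletons and $\emptyset$. Densities are Borel functions $\mathbb R^d\to[0,\infty)$, and "a.e." refers to Lebesgue measure.

### 2.2 Markov densities and their supports

**Definition 1 (Markov property and factorization).** A density $p$ is *Markov* if, for every non-edge $\{i,j\}$, the variables $X_i$ and $X_j$ are independent given all others. It *factorizes* if $p(x)=\prod_{C\in\mathcal C}\psi_C(x_C)$ a.e. for Borel functions $\psi_C\ge0$.

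This is the pairwise Markov property. Factorization implies the global and local properties, which imply the pairwise one (Lauritzen, 1996). Independence for $\{i,j\}$ is equivalent to $p$ being a.e. a function of $x_{-i}$ times a function of $x_{-j}$. Listing coordinates $i,j$ first, it therefore gives
$$p(s,t,y)\,p(s',t',y)=p(s,t',y)\,p(s',t,y)\quad\text{for a.e. }(s,s',t,t',y)\in\mathbb R^{d+2}.\tag{1}$$

**Definition 2 (Support and connected slices).** An open set $\Omega$ is a *support* of $p$ if it differs from $\{p>0\}$ by a null set. A nonempty open set is *slice-connected* if all its nonempty slices are connected.

Projections and nonempty slices of a slice-connected set are again slice-connected.

**Definition 3 (Swaps and the clique hull).** A set $\Omega$ is *swap-closed* if, for every non-edge $\{i,j\}$, the conditions $(s,t,y)\in\Omega$ and $(s',t',y)\in\Omega$ imply $(s,t',y)\in\Omega$. Its *clique hull* is
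$$H(\Omega)=\{z\in\mathbb R^d: z_C\in\Omega_C\text{ for all }C\in\mathcal C\}.$$

Always $\Omega\subseteq H(\Omega)$. Equality means that $\Omega$ is cut out by constraints on cliques.

## 3 Factorization of Markov Densities with Zeros

### 3.1 Connectedness does not guarantee factorization

In both examples, the non-edges form a matching, so the pairwise and global Markov properties coincide.

**Example 4 (The values fail to factorize).** Let $G$ have five vertices and non-edges $\{1,3\}$ and $\{2,4\}$. Set
$$\Omega=\{x\in(-1,1)^5: x_5>0\text{ or }x_1x_2>0\},\qquad p(x)\propto \mathbf 1_\Omega(x)\,e^{\min(x_5,0)\operatorname{sgn}(x_1)x_3x_4}.$$
The support is connected and is defined by a constraint on the clique $\{1,2,5\}$. The formula shows the independence for $\{2,4\}$. Replacing $\operatorname{sgn}(x_1)$ by $\operatorname{sgn}(x_2)$ leaves $p$ unchanged and shows the independence for $\{1,3\}$.

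No clique containing $\{3,4\}$ contains $1$ or $2$. If $p$ factorized, the mixed differences of $\log p$ in $(x_3,x_4)$ would thus be a.e. independent of $(x_1,x_2)$. For $x_5<0$, however, they change sign with $x_1$.

Here the slices with $x_5<0$ are disconnected. Excluding such slices is still not enough.

**Example 5 (The support fails to factorize).** Take variables $u_k,v_k$ with indices modulo $3$. Let $G$ be the octahedron with non-edges $\{u_k,v_{k+2}\}$. Let $p$ be uniform on the set $\Omega\subseteq(-1,1)^6$ defined by

- $T_k$, for $k=1,2,3$: $u_k<0$ or $v_k<0$ or $v_{k+1}>0$;
- $T$: some $u_k$ is negative, or all $v_k$ are positive.

Given the $T_k$, condition $T$ is equivalent to "some $u_k<0$ or $v_1>0$". Neither this condition nor $T_1$ involves $v_3$, while $T_2$ and $T_3$ do not involve $u_1$. By cyclic symmetry, $p$ is Markov. Appendix A.1 checks that $\Omega$ is slice-connected.

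The box $Z=\{u>0,\ v<0\}\cap(-1,1)^6$ is disjoint from $\Omega$. Negating one $u_k$ maps $Z$ into $\Omega$, and so does negating all of $v$. Every clique either omits some $u_k$ or contains no $v_k$, so one of these maps fixes its coordinates. Every factor of $p$ would therefore be positive a.e. on $Z$, where $p$ vanishes.

### 3.2 Convexity guarantees factorization

We now state our main result.

**Theorem 6 (Hammersley–Clifford without positivity).** Let $p$ be a density with support $\Omega$. Suppose that one of the following holds:

- **(a)** $\Omega$ is convex.
- **(b)** $\Omega$ is connected and closed under $\operatorname{med}$.
- **(c)** $\Omega$ is slice-connected and $G$ is triangle-free.

Then $p$ is Markov if and only if it factorizes.

Cases (a) and (b) apply to every graph. Case (c) covers grids and all other bipartite graphs, and Example 5 shows that its restriction on $G$ cannot be removed.

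Recall that $p$ is *totally positive* (MTP$_2$) if $p(x\vee y)\,p(x\wedge y)\ge p(x)\,p(y)$ for all $x,y$.

**Corollary 7 (Log-concave and totally positive densities).** On every graph, factorization and the pairwise, local and global Markov properties are equivalent for all log-concave densities, and for all MTP$_2$ densities with a connected support.

The proof is in Appendix A.4. Behind Theorem 6 is a more general statement about the values of $p$ on its support.

**Theorem 8 (Connected slices give clique potentials).** Let $p$ be Markov with slice-connected support $\Omega$. Then there are Borel functions $h_C:\Omega_C\to\mathbb R$ such that
$$\log p(x)=\sum_{C\in\mathcal C}h_C(x_C)\quad\text{for a.e. }x\in\Omega.$$
If $p$ is positive and continuous on $\Omega$, the $h_C$ can be chosen continuous, and the identity holds everywhere on $\Omega$.

### 3.3 Proof of Theorems 6 and 8

We measure interactions by mixed differences taken inside the support.

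**Definition 9 (Flat functions).** For $U\subseteq[d]$, a *$U$-cell* is a set $R\times\{y\}\subseteq\Omega$ with $R=\prod_{i\in U}[a_i,b_i]$, $a_i<b_i$, and $y\in\mathbb R^{U^c}$. For $h:\Omega\to\mathbb R$, let
$$\Delta h(R;y)=\sum_{T\subseteq U}(-1)^{|T|}\,h(a_T,b_{U\setminus T},y).$$
Given a product set $D\subseteq\mathbb R^d$, call $h$ *$U$-flat on $D$* if this vanishes for every $U$-cell with corners in $D$.

Three facts are immediate:

1. A $U$-flat function is $V$-flat for all $V\supseteq U$.
2. A function of $x_U$ is $V$-flat whenever $V\not\subseteq U$.
3. A function that is $\emptyset$-flat on $D$ vanishes on $\Omega\cap D$.

The next lemma, proved in Section 5, removes one maximal interaction. The sets $A$ and $D$ serve only to handle null sets.

**Lemma 10 (Interaction operators).** Let $\Omega$ be slice-connected, and let $A=\prod_iA_i$ with each $A_i\subset\mathbb R$ countable and dense. For every $U\subseteq[d]$, there is a linear map $P_U$ from functions on $\Omega$ to functions on $\Omega_U$ with two properties.

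1. **Regularity:** $P_U$ preserves Borel measurability and continuity.
2. **Elimination:** Let $D\supseteq A$ be any product set. If $h$ is $(U\cup\{j\})$-flat on $D$ for all $j\notin U$, then $x\mapsto h(x)-(P_Uh)(x_U)$ is $U$-flat on $D$.

**Proof of Theorem 8 (continuous case; null sets are handled in Appendix A.2).** Fix any $A$ and take $D=\mathbb R^d$. List the cliques as $C_1,\dots,C_m$ in order of non-increasing size, and define
$$r_0=\log p,\qquad h_{C_k}=P_{C_k}r_{k-1},\qquad r_k=r_{k-1}-h_{C_k}.\tag{2}$$
We claim that $r_k$ is $V$-flat for every $V\notin\{C_{k+1},\dots,C_m\}$.

By continuity, (1) holds on every cell of a non-edge. Every non-clique contains a non-edge, so the claim holds for $k=0$.

Assume it for $k-1$. Each set $C_k\cup\{j\}$ with $j\notin C_k$ is larger than all of $C_k,\dots,C_m$. Lemma 10 therefore makes $r_k$ flat for $C_k$. All subsets of $C_k$ occur among $C_k,\dots,C_m$, so subtracting $h_{C_k}$ preserves the flatness already obtained. This proves the claim. In particular, $r_m$ is $\emptyset$-flat and hence zero. ∎

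It remains to factorize the indicator of the support.

**Lemma 11 (Swap-closed sets are clique hulls).** If a nonempty open swap-closed set $\Omega$ satisfies (a), (b) or (c), then $H(\Omega)=\Omega$.

**Proof (Sketch; full proof in Appendix A.3).** If a tangent hyperplane of a convex $\Omega$ involved both ends of a non-edge, a swap near the point of tangency would cross it. So $\Omega$ is cut out by half-spaces that each involve one clique. In cases (b) and (c), we show that $\Omega$ is a connected component of the set defined by its vertex and edge constraints. Medians then show that this set has only one component. ∎

**Proof of Theorem 6.** In all three cases, $\Omega$ is slice-connected. For (b), take $x,y\in\Omega$ and a path $\gamma$ between them. Then $\operatorname{med}(x,y,\gamma)$ is a path in $\Omega$ from $x$ to $y$ that fixes every coordinate on which they agree.

Let $p$ be Markov. To see that $\Omega$ is swap-closed, let $(s,t,y),(s',t',y)\in\Omega$ for a non-edge. By (1), $p>0$ a.e. near $z=(s,t',y)$. So $\Omega$ meets every orthant with apex $z$, and Lemma 14 below gives $z\in\Omega$.

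Theorem 8 and Lemma 11 now yield $p=\prod_C\mathbf 1_{\Omega_C}e^{h_C}$ a.e. The converse always holds. ∎

## 4 Consequences for Finite Samples

Let $\mathcal X\subset\mathbb R^d$ be a sample of size $n$. Kubjas et al. (2022, Proposition 2.1) show that their log-concave graphical maximum likelihood estimator, when it exists, is supported on $H(\operatorname{conv}\mathcal X)$. They ask whether convexity and conditional independence alone generate this set.

To state this precisely, let $(I,J,S)$ be a partition of $[d]$ with no edge between $I$ and $J$. If $x_S=y_S$, call $(x_I,y_J,x_S)$ an *exchange* of $x$ and $y$. Let $M_0=\operatorname{conv}\mathcal X$, and let $M_{k+1}$ be the convex hull of $M_k$ and all exchanges of its points. Then $M=\bigcup_kM_k$ is the smallest convex set that contains $\mathcal X$ and is closed under exchanges.

Their Conjecture 2.11 states that $M=H(\operatorname{conv}\mathcal X)$ for i.i.d. samples from a density. They prove it for chordal graphs and report numerical evidence that the volumes converge on the four-cycle.

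**Theorem 12 (The conjecture holds only up to the boundary).**

1. For every graph, if $M$ has nonempty interior, then $\overline M=H(\operatorname{conv}\mathcal X)$ and $\operatorname{vol}M_k\to\operatorname{vol}H(\operatorname{conv}\mathcal X)$. This applies almost surely to $n\ge d+1$ samples from a density.
2. There is a graph on nine vertices such that, for every $n\ge18$, a standard Gaussian sample has $M\ne H(\operatorname{conv}\mathcal X)$ with positive probability.

The proof is in Appendix B.1. The hypothesis in Part 1 is needed. For three generic points and the four-cycle, distinct points of $M_0$ never agree on two coordinates. Thus $M$ is a triangle, whereas the clique hull contains a neighborhood of its centroid.

Factorization also controls the cost of learning. Let $G$ have clique number $r$ and $\kappa$ maximal cliques. Let $\mathcal P_L$ consist of the Markov densities that vanish outside $[0,1]^d$, satisfy (a), (b) or (c), and obey
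$$\|p(\cdot+te_i)-p\|_1\le L|t|\quad\text{for all }i\text{ and }t.$$
This condition allows jumps at the boundary of the support, which is unknown to the learner.

**Theorem 13 (The largest clique determines the rate).** There is a universal constant $c$ such that, for every integer $m\ge1$, some estimator $\hat p$ based on $n$ samples satisfies
$$\sup_{p\in\mathcal P_L}\mathbb E\|\hat p-p\|_1\le c\left(\frac{dL}{m}+\sqrt{\frac{\kappa m^r}{n}}\right).$$

The proof is in Appendix B.2. For fixed $G$ and $L$, this gives the rate $n^{-1/(r+2)}$. For $L\ge4$, the class contains all $1$-Lipschitz densities on the cube that take values in $[1/2,3/2]$ and depend only on one largest clique. The classical $r$-dimensional lower bound (see Devroye and Györfi, 1985) then shows that the rate is optimal.

## 5 Technical Toolbox: Orthants and Shadows

We now prove Lemma 10. In general, no single value of $x_{U^c}$ is compatible with all of $\Omega_U$. We therefore tile $\Omega_U$ with boxes and use a different reference point on each tile. There are infinitely many tiles, and each contributes a term supported on an orthant. The main difficulty is to orient these orthants so that the sum is locally finite.

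### 5.1 Geometry of slice-connected sets

For a sign vector $\sigma$, let $O_\sigma=\{v:\sigma_iv_i\ge0\text{ for all }i\}$. The following lemma is a continuous analog of facts about lopsided sets (Lawrence, 1983; Bandelt et al., 2006).

**Lemma 14 (Boxes and orthants).** Let $W\subseteq\mathbb R^k$ be slice-connected.

1. Its intersection with any box is empty or path-connected.
2. If $W$ meets $w+O_\sigma$ for every $\sigma$, then $w\in W$.

Part 2 lets tiles near the boundary point away from any given compact subset.

**Lemma 15 (Tilings with locally finite shadows).** Let $\Omega$ and $A$ be as in Lemma 10, and let $\emptyset\ne U\subsetneq[d]$. There are countably many compact boxes $R_k$ with corners in $A_U$, points $y^k\in A_{U^c}$, and sign vectors $\sigma^k$ such that:

1. The $R_k$ have disjoint nonempty interiors and cover $\Omega_U$.
2. $R_k\times\{y^k\}\subseteq\Omega$.
3. Each compact subset of $\Omega_U$ meets only finitely many *shadows* $R_k+O_{\sigma^k}$.

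Both lemmas are proved in Appendix C.

### 5.2 The interaction operators

**Proof of Lemma 10.** For $U=[d]$, take the identity. Assume from now on that $U\ne[d]$. We use that $\Delta h(\cdot\,;y)$ is additive when a box is divided into finitely many boxes with disjoint interiors. This follows by passing to a common grid and telescoping.

*Step 1: The reference point does not matter.* Let $h$ and $D$ satisfy the hypothesis of Property 2. We claim that any two $U$-cells $R\times\{y\}$ and $R\times\{y'\}$ with corners in $D$ satisfy
$$\Delta h(R;y)=\Delta h(R;y').\tag{3}$$
For each $w\in R$, join $y$ to $y'$ by a staircase $\gamma_w\subseteq\Omega^w$ with vertices in $D_{U^c}$. By compactness, $w$ has an open neighborhood whose product with $\gamma_w$ lies in $\Omega$. Cut $R$ at levels in the $A_i$ into finitely many boxes $R'$, each lying in one such neighborhood.

Along a segment of the corresponding staircase in direction $j$, the quantity $\Delta h(R';\cdot)$ changes, up to sign, by the mixed difference over a $(U\cup\{j\})$-cell. This is zero by hypothesis. Summing over segments and then over the boxes $R'$ proves (3).

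For $U=\emptyset$, equation (3) says that $h$ is constant on $\Omega\cap D$. We can thus let $P_\emptyset$ be evaluation at a fixed point of $\Omega\cap A$. Now let $U\ne\emptyset$.

*Step 2: The construction.* Take the tiling of Lemma 15. Let $c^k$ be the corner of $R_k$ for which the shadow equals $c^k+O_{\sigma^k}$. Let $\theta^k(w)$ be the point of $R_k$ obtained by clamping each coordinate of $w$ to the corresponding side. For any $h$ and $w\in\Omega_U$, define
$$g_k(w)=\sum_{T\subseteq U}(-1)^{|T|}\,h\big(c^k_T,\ \theta^k(w)_{U\setminus T},\ y^k\big),\qquad P_Uh=\sum_kg_k.$$
All evaluation points lie in $R_k\times\{y^k\}\subseteq\Omega$. If $w$ is outside the $k$th shadow, then $\theta^k(w)_i=c^k_i$ for some $i$, and the terms of $g_k(w)$ cancel in pairs. So the sum over $k$ is locally finite, which gives Property 1.

*Step 3: Elimination.* Let $h$ and $D$ be as in Step 1, and let $Q\times\{y\}$ be a $U$-cell with corners in $D$. The terms of $g_k$ with $T\ne\emptyset$ omit a coordinate of $w$, so their mixed differences over $Q$ vanish.

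If $Q\cap R_k$ has nonempty interior, clamping maps the corners of $Q$ to those of $Q\cap R_k$. The term $T=\emptyset$ then contributes $\Delta h(Q\cap R_k;y^k)$. Otherwise, both endpoints of some side of $Q$ are clamped to the same value, and the term contributes zero. Summing over the finitely many tiles of the first kind gives
$$\Delta(P_Uh)(Q;y)=\sum_k\Delta h(Q\cap R_k;y^k)\overset{(3)}{=}\sum_k\Delta h(Q\cap R_k;y)=\Delta h(Q;y).$$
This is Property 2. ∎

## 6 Discussion

Convexity of the support can take the place of positivity in the Hammersley–Clifford theorem. A graphical model of log-concave densities can therefore be specified by conditional independence or by factorization, and the two choices agree on every graph.

Our results concern densities whose positivity set is open up to a null set. We do not bound the potentials near the boundary. We also do not claim that a log-concave density has log-concave factors, which is false in general (Kubjas et al., 2022). A natural remaining question is to characterize the graphs on which connected slices suffice for factorization. They include all triangle-free graphs and exclude the octahedron.

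## References

- K. Baker and A. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.*, 1975.
- H.-J. Bandelt, V. Chepoi, A. Dress, and J. Koolen. Combinatorics of lopsided sets. *European J. Combin.*, 2006.
- J. Besag. Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. B*, 1974.
- N. Chandgotia. Generalisation of the Hammersley–Clifford theorem on bipartite graphs. *Trans. Amer. Math. Soc.*, 2017.
- A. Chateauneuf and P. Wakker. From local to global additive representation. *J. Math. Econom.*, 1993.
- L. Devroye and L. Györfi. *Nonparametric Density Estimation: The $L_1$ View*. Wiley, 1985.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- S. Fallat, S. Lauritzen, K. Sadeghi, C. Uhler, N. Wermuth, and P. Zwiernik. Total positivity in Markov structures. *Ann. Statist.*, 2017.
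- D. Geiger, C. Meek, and B. Sturmfels. On the toric algebra of graphical models. *Ann. Statist.*, 2006.
- J. Hammersley and P. Clifford. Markov fields on finite graphs and lattices. Unpublished, 1971.
- T. Kahle and S. Sullivant. Lattice supported distributions and graphical models. arXiv:2411.03139, 2024.
- M. Kaiser and N. Cressie. The construction of multivariate distributions from Markov random fields. *J. Multivariate Anal.*, 2000.
- K. Kubjas, O. Kuznetsova, E. Robeva, P. Semnani, and L. Sodomaco. Log-concave density estimation in undirected graphical models. arXiv:2206.05227, 2022.
- S. Lauritzen. *Graphical Models*. Oxford University Press, 1996.
- J. Lawrence. Lopsided sets and orthant-intersection by convex sets. *Pacific J. Math.*, 1983.
- J. Moussouris. Gibbs and Markov random systems with constraints. *J. Stat. Phys.*, 1974.
- V. Palamodov. *Linear Differential Operators with Constant Coefficients*. Springer, 1970.
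- J. Peters. On the intersection property of conditional independence and its application to causal discovery. *J. Causal Inference*, 2015.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- U. Segal. Additively separable representations on non-convex sets. *J. Econom. Theory*, 1992.
- R. Vandermeulen, W. M. Tai, and B. Aragam. Dimension-independent rates for structured neural density estimation. arXiv:2411.15095, 2024.

## A Proofs from Section 3

### A.1 The slices in Example 5 are connected

Take two points of $\Omega$. We join them without moving any coordinate on which they agree. Lowering a $u_k$ preserves all conditions, so we first move both $u$-parts to their coordinatewise minimum $u$. Call the two $v$-parts $v$ and $v'$.

If no $u_k$ is negative, the admissible $v$-parts form the box $(0,1)^3$, and a segment joins $v$ to $v'$. Otherwise, by symmetry, $u_3<0$, so only $T_1$ and $T_2$ matter. The point $v\vee v'$ satisfies both. Move each of $v,v'$ to it by raising the third coordinate, then the second, then the first. Raising coordinate $k$ cannot violate $T_{k-1}$. For $k=1,2$ it cannot violate $T_k$ either, since coordinate $k+1$ already has its final value. ∎

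The cyclic implications in this example imitate a known feature of convex geometries, whose critical circuits need not generate all valid implications.

### A.2 Proof of Theorem 8 for measurable densities

Change $p$ on a null set so that it is positive on $\Omega$. This preserves (1). Let $A_1,\dots,A_d$ be the sets of values of independent i.i.d. standard normal sequences. They are almost surely dense. For $x\in\mathbb R^d$, put $D(x)=\prod_i(A_i\cup\{x_i\})$.

Let $X$ be an independent standard normal vector. A cell of a non-edge with corners in $D(X)$ is specified by $d+2$ distinct variables among those just drawn. Their joint law has a density, so they almost surely satisfy the identity in (1). There are only countably many such choices. By Fubini's theorem, we can fix dense sets $A_i$ such that, for a.e. $x$, the function $\log p$ is $\{i,j\}$-flat on $D(x)$ for all non-edges $\{i,j\}$.

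Define the $h_C$ by (2). They are Borel, and they depend on $A$ but not on $x$. For a.e. $x\in\Omega$, the induction of Section 3.3 applies with $D=D(x)$. It shows that $r_m$ vanishes on $\Omega\cap D(x)$, which contains $x$. ∎

### A.3 Proof of Lemma 11

**Case (a).** A full-dimensional closed convex set is the intersection of its tangent half-spaces (Rockafellar, 1970, Theorem 18.8). These are the supporting half-spaces at boundary points with a unique supporting hyperplane. Let $b$ be such a point of $\overline\Omega$, with outer normal $\nu$.

If $\langle\nu,v\rangle<0$, then $b+tv\in\Omega$ for all small $t>0$. Otherwise, by convexity, the whole ray would miss $\Omega$, and separating it from $\Omega$ would give a second supporting hyperplane at $b$.

Suppose that $\nu_i\nu_j\ne0$ for a non-edge $\{i,j\}$, and put $u=e_i/\nu_i$ and $w=e_j/\nu_j$. For small $t>0$, both $b+t(u-2w)$ and $b+t(w-2u)$ lie in $\Omega$. A swap gives $b+t(u+w)\in\Omega$, which contradicts $\langle\nu,u+w\rangle=2$.

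So each tangent half-space involves only the coordinates of a clique, and therefore contains $H(\Omega)$. Hence $H(\Omega)\subseteq\overline\Omega$. Since $H(\Omega)$ is open and $\Omega$ is the interior of $\overline\Omega$, we get $H(\Omega)=\Omega$. ∎

For the other cases we need a local-to-global principle in the spirit of the Tietze–Nakajima theorem.

**Lemma 16 (Local boxes are global boxes).** Let $V\subseteq W\subseteq\mathbb R^k$ be slice-connected. Suppose each point of $W$ lies in an open box $Q\subseteq W$ such that $V\cap Q$ is a box or is empty. Then $V=W\cap\prod_jV_{\{j\}}$.

**Proof.** We use induction on $k$, the case $k\le1$ being trivial. Put $B=\prod_jV_{\{j\}}$. The set $W\cap B$ is connected by Lemma 14, so it suffices to show that its nonempty open subset $V$ is relatively closed.

Suppose that $w\in(W\cap B)\setminus V$ is a limit point of $V$. Write $V\cap Q=\prod_jI_j$ for the box $Q$ at $w$. Some $w_j$ is an endpoint of the open interval $I_j$. By symmetry, assume that $w_1=s_0:=\sup I_1$. Choose $u\in\prod_{j>1}I_j$. Then $(s_0,u)\in W\setminus V$, while $(s,u)\in V$ for all $s$ slightly below $s_0$.

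Since $w\in B$, there is a point $(s_0,v)\in V$. Lemma 14 gives a path $\gamma\subseteq W^{s_0}$ from $v$ to $u$ inside the smallest box containing both. For all $s$ slightly below $s_0$, we have $\gamma\subseteq W^s$ and $u,v\in V^s$. The induction hypothesis for $V^s\subseteq W^s$ gives $\gamma\subseteq V^s$.

The set $E=\{\tau:(s_0,\gamma(\tau))\in V\}$ is open and contains the initial time. Let $\tau$ be a limit point of $E$, and let $Q'$ be the box at $(s_0,\gamma(\tau))$. Then $V\cap Q'$ contains points $(s_0,\gamma(\tau'))$ and $(s,\gamma(\tau))$. Being a box, it contains $(s_0,\gamma(\tau))$. So $E$ is also closed, which gives $(s_0,u)\in V$, a contradiction. ∎

**Cases (b) and (c).** As shown in the proof of Theorem 6, $\Omega$ is slice-connected. Let $N$ denote the set of neighbors of a vertex $i$.

*Step 1: If $x,x'\in\Omega$ agree on $N$, then $(x'_i,x_{-i})\in\Omega$.* Join $x$ to $x'$ by a staircase in $\Omega$ that fixes the coordinates in $N$. At each of its vertices $w$, consider the set $\{t:(t,w_{-i})\in\Omega\}$. A move in direction $i$ does not change this set. Neither does a move in a direction not adjacent to $i$, because $\Omega$ is swap-closed. The set at $x'$ contains $x_i'$, so the set at $x$ does too.

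*Step 2: Edge constraints determine the possible values of $x_i$.* Fix $t\in\Omega_{\{i\}}$, and put
$$W=\Omega_N,\qquad V=\{w\in\mathbb R^N:(t,w)\in\Omega_{\{i\}\cup N}\}.$$
We claim that $V=W\cap\prod_{j\in N}V_{\{j\}}$. This is trivial if $N=\emptyset$, and the inclusion $\subseteq$ always holds.

In case (b), we use the argument of Baker and Pixley (1975). If $w$ belongs to the right side, any two coordinates of $(t,w)$ are matched by a point of $\Omega$. Suppose that any $k\ge2$ coordinates can be matched. Given $k+1$ coordinates, omit each of three of them in turn and match the remaining $k$. The median of the three resulting points matches all $k+1$. By induction, $w\in V$.

In case (c), we verify the hypothesis of Lemma 16. Given $w\in W$, choose $y\in\Omega^w$ and an open box $Q\ni w$ with $Q\times\{y\}\subseteq\Omega$. Let $y'$ be $y$ with its coordinate $i$ replaced by $t$. Step 1 gives $V\cap Q=\Omega^{y'}\cap Q$. Since $G$ is triangle-free, each $j\in N$ has all its neighbors outside $N$. Step 1 for the vertex $j$ thus lets us copy coordinate $j$ from any point of $\Omega^{y'}$ to any other. So $\Omega^{y'}$ is the product of its one-dimensional projections, and is therefore a box or empty. Lemma 16 proves the claim.

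*Step 3: Conclusion.* Let $Y$ be the open set of all $z$ with $z_C\in\Omega_C$ for every clique of size at most two. Then $\Omega\subseteq H(\Omega)\subseteq Y$.

If $x\in\Omega$ and $(t,x_{-i})\in Y$, Step 2 gives $x_N\in V$, and Step 1 then gives $(t,x_{-i})\in\Omega$. Following staircases shows that $\Omega$ is a connected component of $Y$.

The set $Y$ is closed under medians. Indeed, in dimension at most two, every closed orthant at the median of three points contains one of them. So Lemma 14 applies to each $\Omega_C$ that defines $Y$.

Now fix $z\in Y$ and choose $y^i\in\Omega$ with $y^i_i=z_i$. Start from any $w^0\in\Omega$ and set $w^i=\operatorname{med}(w^{i-1},y^i,z)$. Suppose that $w^{i-1}\in\Omega$, and let $\gamma\subseteq\Omega$ be a path from it to $y^i$. Then $\operatorname{med}(w^{i-1},\gamma,z)$ is a path in $Y$ from $w^{i-1}$ to $w^i$, so $w^i\in\Omega$. By induction, $w^i$ agrees with $z$ on its first $i$ coordinates. Hence $z=w^d\in\Omega$, and $Y=\Omega$. ∎

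### A.4 Proof of Corollary 7

For log-concave $p$, the set $\{p>0\}$ is convex and has null boundary. Its interior is a convex support, so case (a) applies.

Let $p$ be MTP$_2$ with connected support $\Omega$. Let $\Omega'$ be the largest open set on which $p>0$ a.e. It contains $\Omega$ and differs from it by a null set, so it is also a connected support. If $x,y\in\Omega'$, then for a.e. small $v$,
$$p\big((x\vee y)+v\big)\,p\big((x\wedge y)+v\big)\ge p(x+v)\,p(y+v)>0.$$
So $\Omega'$ is closed under $\vee$ and $\wedge$, and hence under medians. Case (b) applies. ∎

## B Proofs from Section 4

### B.1 Proof of Theorem 12

**Part 1.** The set $H(\operatorname{conv}\mathcal X)$ is closed and convex. It is closed under exchanges, because each clique lies in $I\cup S$ or in $J\cup S$. Hence it contains $\overline M$.

Let $\Omega$ be the interior of $M$. Swaps are exchanges and commute with translations, so $\Omega$ is swap-closed. Lemma 11 gives $H(\Omega)=\Omega$.

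Take $z\in H(\operatorname{conv}\mathcal X)$, $w\in\Omega$ and $t\in(0,1)$. For each clique $C$, there is $x\in M_0$ with $x_C=z_C$, and $(1-t)x+tw\in\Omega$ by convexity. Therefore $(1-t)z+tw\in H(\Omega)=\Omega$. Letting $t\to0$ gives $z\in\overline M$. The volumes converge because the $M_k$ increase to $M$, whose boundary is null.

**Part 2.** The vertices are the entries of a $3\times3$ matrix, adjacent when they share a row or a column. The maximal cliques are the six rows and columns, which we call lines. Assign to them the linear functionals
$$\ell_{\text{row }i}(x)=\sum_jx_{ij},\qquad \ell_{\text{column }j}(x)=-\sum_i(i+j)\,x_{ij}.$$

For each line $C$, the other five functionals are linearly independent on $\{x_C=0\}$. Indeed, a dependence gives numbers with $\alpha_i=(i+j)\beta_j$ on the remaining $2\times3$ or $3\times2$ block. If one of these numbers vanishes, all do. Otherwise the matrix $(i+j)$ has rank one on the block, although all its $2\times2$ minors are nonzero. The same argument shows that all six functionals are independent on $\mathbb R^9$.

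So for each line $C$ there is a point with $x_C=0$ at which the other five functionals are positive. Replace it by three nearby points whose projections to $\mathbb R^C$ form a triangle in the plane $\{\ell_C=0\}$, with $0$ in its relative interior. This gives $18$ points. Add $n-18$ points at which all six functionals are positive.

Let $\mathcal X$ be any sufficiently small perturbation of this configuration. A Gaussian sample is of this form with positive probability. Each perturbed triangle lies in a plane $\{\ell'_C=0\}$, where $\ell'_C$ is an affine function of $x_C$ close to $\ell_C$. In particular, its linear coefficients have the same signs. Put
$$K=\{x:\ell'_C(x)\ge0\text{ for all lines }C\},\qquad F=\{x:\ell'_C(x)=0\text{ for all lines }C\}.$$
Then $\mathcal X\subseteq K\setminus F$. By linear independence, $F$ contains a point $z$ close to $0$. Each $z_C$ lies in the corresponding triangle, so $z\in H(\operatorname{conv}\mathcal X)$.

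It remains to show that $M\subseteq K\setminus F$. This set is convex, since it equals $K\cap\{\sum_C\ell'_C>0\}$, and $K$ is closed under exchanges. Suppose that an exchange $w=(x_I,y_J,x_S)$ of $x,y\in K$ lies in $F$. The sets $I$ and $J$ share no row, so one of them, say $I$, lies within a single row. The vector $y-w$ is supported on $I$, and all six linear parts are nonnegative on it. The column inequalities force its entries to be nonpositive. The row inequality then forces them to vanish. Thus $y=w\in F$.

So $K\setminus F$ is closed under exchanges. It therefore contains $M$, and $z\notin M$. ∎

### B.2 Proof of Theorem 13

By Theorem 6, we may assume that $p$ is everywhere a product of factors over maximal cliques. Divide $[0,1)^d$ into cubes of side $1/m$. For $u\in[0,1/m)^d$, let $q_u$ equal $p(a+u)$ on the cube with lower corner $a$. Then $q_u$ is a product of step functions on cliques.

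For uniform $u$, we have $\mathbb E_u\|p-q_u\|_1=\mathbb E|p(X)-p(Y)|$, where $X$ is uniform on $[0,1)^d$ and $Y$ is uniform on the cube containing $X$. Passing from $X$ to $Y$ one coordinate at a time bounds this by
$$\sum_{i=1}^d m\int_{-1/m}^{1/m}\|p(\cdot+te_i)-p\|_1\,dt\le \frac{dL}{m}.$$
Fix a $u$ that achieves this bound. Add a small positive constant to each step function and normalize. The resulting density is within $3dL/m$ of $p$.

This density belongs to the family $\mathcal Q$ of densities on the cube whose logarithms are sums of clique step functions. These logarithms lie in a vector space of dimension at most $\kappa m^r$. So the class $\mathcal A$ of sets $\{q>q'\}$ with $q,q'\in\mathcal Q$ has VC dimension at most $\kappa m^r$.

Let $\mu$ and $\mu_n$ be the true and empirical measures. The minimum distance estimator (Devroye and Lugosi, 2001, Chapter 6) satisfies
$$\|\hat p-p\|_1\le3\inf_{q\in\mathcal Q}\|q-p\|_1+4\sup_{E\in\mathcal A}|\mu_n(E)-\mu(E)|+\frac3n.$$
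The expected supremum is at most a universal constant times $\sqrt{\operatorname{VC}(\mathcal A)/n}$ (ibid., Chapters 3–4). This proves the theorem. ∎

## C Proofs from Section 5

### C.1 Proof of Lemma 14

**Part 1.** Any two points of a box lie in a closed box inside it, so it suffices to treat closed boxes $B$, possibly unbounded. We use induction on $k$, where $k=0$ is trivial. For fixed $k$, we use induction on the number of finite endpoints of $B$. If there are none, then $W\cap B=W$ is open and connected.

Otherwise, by symmetry, $B=B'\cap\{x_i\le t\}$, where $B'$ has one finite endpoint fewer. Join two points of $W\cap B$ by a path in $W\cap B'$. If the path leaves $B$, consider its first and last points on the hyperplane $x_i=t$. The induction on $k$, applied to this slice of $W$, joins them within $W\cap B\cap\{x_i=t\}$. Replacing the middle part of the path gives a path in $W\cap B$.

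**Part 2.** We again use induction on $k$. Write $w=(w',w_k)$. For each sign vector $\sigma'$ in dimension $k-1$, the set $W\cap\big((w'+O_{\sigma'})\times\mathbb R\big)$ is connected by Part 1. It contains a point with last coordinate at least $w_k$ and one with last coordinate at most $w_k$. It therefore contains one with last coordinate equal to $w_k$. Thus $W^{w_k}$ meets every orthant with apex $w'$, and the induction hypothesis gives $w'\in W^{w_k}$. ∎

### C.2 Proof of Lemma 15

Put $W=\Omega_U$. Choose compact sets $\emptyset=K_0\subseteq K_1\subseteq\dots\subseteq W$ such that every compact subset of $W$ lies in some $K_n$. Define
$$\widehat K_n=\bigcap_\sigma(K_n-O_\sigma).$$
This is the set of points all of whose orthants meet $K_n$. It is closed, contains $K_n$, and lies in the smallest box containing $K_n$. By Lemma 14, it is a compact subset of $W$.

For $w\in W$, let $n(w)$ be the largest $n$ with $w\notin\widehat K_n$. Choose $\sigma(w)$ with $w\notin K_{n(w)}-O_{\sigma(w)}$, and choose $y(w)\in A_{U^c}\cap\Omega^w$. Let $B_w$ be an open ball around $w$ of radius at most $\rho(w)=\min\{1,\operatorname{dist}(w,W^c)/2\}$, small enough that
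$$B_w\times\{y(w)\}\subseteq\Omega,\qquad \big(B_w+O_{\sigma(w)}\big)\cap K_{n(w)}=\emptyset.\tag{4}$$

Take nested, locally finite product grids on $\mathbb R^U$ with levels in the $A_i$, such that generation $m$ has mesh at most $1/m$. Call a closed grid box *good* if it lies in some $B_w$. Let the $R_k$ be the maximal good boxes. For each, pick $w_k$ with $R_k\subseteq B_{w_k}$, and set $y^k=y(w_k)$ and $\sigma^k=\sigma(w_k)$. Property 2 follows from (4).

Two grid boxes are nested or have disjoint interiors, so the $R_k$ have disjoint interiors. If $K\subseteq W$ is compact, the Lebesgue number lemma gives an $m$ for which all generation-$m$ boxes meeting $K$ are good. Hence the $R_k$ cover $K$, which proves Property 1. Moreover, every $R_k$ that meets $K$ belongs to a generation at most $m$, so only finitely many do.

Finally, suppose that the $k$th shadow meets $K_n$. By (4), $n>n(w_k)$, so $w_k\in\widehat K_n$. Therefore $R_k$ lies in
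$$\{w+\rho(w)v:\ w\in\widehat K_n,\ \|v\|\le1\}.$$
This is a compact subset of $W$, so only finitely many $k$ qualify. This proves Property 3. ∎
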